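# How much stronger than a facet can a prime inequality be?

Claude

*Autonomous unpublished manuscript*

We compare two notions of a strongest valid inequality for a feasible set of linear inequalities in $n$ 0–1 variables, prime inequalities and facets, by counting the 0–1 points they cut off. We show that if the convex hull of the solutions is described by inequalities that each cut off at most $d$ points, then no valid inequality cuts off more than $O(\sqrt n)\,d$ points. The factor $O(\sqrt n)$ can be replaced by $O(W)$ for an integer inequality with coefficients of absolute value at most $W$, and by $O(\log(2/\mu))$ for an inequality that cuts off a fraction $\mu$ of the cube. Each bound is best possible, up to a constant, as a function of its own parameter.

**Keywords:** Prime inequalities; facets; 0–1 polytopes; cutting planes.

## 1. Introduction

Polyhedral theory and logic disagree about which valid inequalities of a 0–1 problem are strongest. For the former they are the facets of the convex hull of the solutions. For the latter they are the *prime* inequalities, whose sets of violating 0–1 points are maximal under inclusion. Hooker [2] showed that a generalization of resolution generates all prime inequalities. He also observed that the two notions can conflict, and gave a system with a prime inequality that strictly dominates a facet and is equivalent to none.

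We ask how far this can go. Let the *strength* of an inequality be the number of 0–1 points that violate it. A valid inequality of maximum strength is prime, and in Hooker's example its strength is $3/2$ times that of the strongest facet. How large can this ratio be in $n$ variables?

Linear programming duality bounds the ratio by $n$, and we know of no better general bound in the literature. We show that the worst case is $\Theta(\sqrt n)$. The upper bound holds for every feasible system, provided that "facets" is read as "any linear description" when the hull is not full-dimensional. It depends on integrality, since for polytopes with fractional vertices the ratio can have order $n$. The lower bound comes from a generalization of Hooker's example.

We also determine the worst case in terms of two other parameters. For integer inequalities with coefficients of absolute value at most $W$ it is $\Theta(W)$. Hence, for all the special classes to which [2] applies its algorithm, some facet comes within a constant factor of the strongest valid inequality in the class. For inequalities that cut off a fraction $\mu$ of the cube the ratio is $O(\log(2/\mu))$, and this order is attained for arbitrarily small $\mu$.

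Cuts have been compared in other ways, such as by the bounds they yield [1] or by their Euclidean depth [7]. The closest earlier result concerns volume. A theorem of Meyer and Reisner [4] on floating bodies of symmetric convex sets (see the survey [5]) implies that the ratio is at most 2 if strength is measured by the volume removed from the solid cube. Counting 0–1 points behaves differently, because many of them can lie on one hyperplane. Our proofs borrow two devices. One is the injection that Keller and Klein [3] use to prove approximate log-concavity of tail probabilities. The other is mixed integer rounding, due to Nemhauser and Wolsey [6].

Section 2 fixes notation. Sections 3 and 4 study inequalities of small and large strength, and section 5 combines them to prove the $O(\sqrt n)$ bound. Section 6 shows that the bound is attained. The last two sections treat small coefficients and inequalities that cut off a given fraction of the cube.

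## 2. Preliminaries

We write a linear inequality as $g(x)\ge0$, where $g$ is a real affine function, and often call it simply $g$. It *cuts off* the points $x\in\{0,1\}^n$ with $g(x)<0$, and its *strength* is their number. We identify a 0–1 point with the set of its nonzero coordinates. We put $|x|=\sum_jx_j$, $x(A)=\sum_{j\in A}x_j$, $g^+=\max(g,0)$ and $g^-=\max(-g,0)$.

Let $S$ be a feasible set of 0–1 inequalities, and let $P$ be the convex hull of its solutions. An inequality is *valid* if it cuts off no solution. It is *prime* if, in addition, no valid inequality cuts off a proper superset of the points that it does. For instance, the system
$$x_1+x_2\ge1,\qquad x_1+x_3\ge1 \tag{1}$$
of [2] consists of two facets of strength 2. Their sum is a prime inequality of strength 3.

A *description* of $P$ is a finite set of inequalities that define $P$ together with the bounds $0\le x_j\le1$. When $P$ is full-dimensional, its facet-defining inequalities form a description. We assume throughout that

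> $P$ has a description in which every inequality has strength at most $d$.

Let us call any inequality of strength at most $d$ *weak*. By Farkas' lemma, a valid inequality $h$ is a nonnegative combination of the description, the bounds, and $1\ge0$. It therefore has a decomposition
$$h=\sum_k g_k,\qquad\text{with every } g_k \text{ weak}. \tag{2}$$
If $d=0$, no valid inequality cuts off anything, and so we suppose $d\ge1$.

A basic optimal dual solution for the problem of minimizing $h$ over $P$ yields a decomposition with at most $n$ nonconstant terms. Any point cut off by $h$ is cut off by one of them, so that $h$ has strength at most $nd$. This order cannot be improved by using (2) alone. The $n$ inequalities $\sum_{i\ne j}x_i\ge1$ have strength 2 each, whereas their sum has strength $n+1$.

When a valid inequality $h(x)=ax-b$ is under discussion, $F$ denotes the set of points it cuts off. We assume $F$ is nonempty and put
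$$N=|F|,\qquad \varepsilon=d/N.$$
Complementing variables preserves strengths, so we may suppose $a\ge0$. Then $b>0$, and $F$ is closed under taking subsets. The symbols $\Pr$ and $\mathrm E$ refer to a point $x$ drawn uniformly from $F$. The *frequency* of variable $j$ is $q_j=\Pr(j\in x)$. We always have $q_j\le1/2$, with equality if $a_j=0$.

## 3. Weak inequalities

Strength behaves badly under addition, but the *total violation*
$$M(g)=\sum_{x\in\{0,1\}^n}g^-(x)$$
is subadditive. We begin by bounding it for weak inequalities. The injection in the following proof is that of [3, lemma 1.13]. Here we need to control the steps only at the points of a chosen set, so we do not have to bound all the coefficients.

**LEMMA 1**

Let $g$ be weak, and let $G$ be a set of at least $2d$ 0–1 points. Suppose that every $x\in G$ satisfies $0\le g(x)\le\Delta$, and that changing any one coordinate of $x$ lowers $g$ by at most $\Delta$. Then $M(g)\le4d\Delta$.

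*Proof*

Let $c$ be the coefficient vector of $g$. For $t\ge0$, let $D(t)$ be the number of 0–1 points with $g<-t$. Take $x\in G$ and a point $y$ with $g(y)<-t-2\Delta$, and put $T_l=\sum_{i\le l}c_i(x_i-y_i)$. Then $T_0=0$, $T_n>2\Delta$, and each increment is at most $\Delta$. So the first $l$ with $T_l>\Delta$ satisfies $T_l\le2\Delta$.

Exchanging the first $l$ coordinates of $x$ and $y$ gives points $x',y'$ with
$$g(x')=g(x)-T_l<0,\qquad g(y')=g(y)+T_l<-t.$$
The map $(x,y)\mapsto(x',y')$ is injective, because $l$ is also the first index with $\sum_{i\le l}c_i(y'_i-x'_i)>\Delta$. Hence $2d\,D(t+2\Delta)\le d\,D(t)$. Since $D(0)\le d$, we get
$$M(g)=\int_0^\infty D(t)\,dt\le2\Delta\,(d+d/2+\cdots)=4d\Delta.\qquad\square$$

**LEMMA 2**

Let $g$ be weak, with coefficient vector $c$, and let $p=\mathrm Eg^+$. If an injection from a subset $F_0$ of $F$ into $\{0,1\}^n$ lowers $g$ by at least $\delta\ge0$ at every point, then
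$$p\ge(\Pr(F_0)-\varepsilon)\,\delta.$$
In particular, if $\varepsilon\le1/4$, then $c_j\ge-4p$ for all $j$, and $c_j\le2p/q_j$ whenever $q_j\ge2\varepsilon$.

*Proof*

At most $d$ images are cut off by $g$, so all but $d$ points of $F_0$ have $g\ge\delta$. For the last statement, when $c_j<0$ add $j$ to the points that lack it, which make up at least half of $F$. When $c_j>0$, delete $j$ from the points that contain it. □

These two lemmas already suffice when variables of low frequency play little part.

**LEMMA 3**

Let $0<\theta\le1/2$. If the frequencies smaller than $\theta$ sum to at most $1/4$, then $N<8d/\theta$.

*Proof*

Suppose instead that $\varepsilon\le\theta/8$. Let $g$ be weak and $p=\mathrm Eg^+$. Let $G$ consist of the points of $F$ that contain no variable of frequency below $\theta$ and satisfy $0\le g\le4p$. Markov's inequality gives $\Pr(G)\ge1/2-\varepsilon\ge2\varepsilon$.

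By lemma 2 we can apply lemma 1 with $\Delta=2p/\theta$. Thus $\mathrm Eg^-\le M(g)/N\le8\varepsilon p/\theta\le p$, which says that $\mathrm Eg\ge0$. Summing over (2) gives $\mathrm Eh\ge0$. But $h$ is negative on $F$. □

**LEMMA 4**

Let $h$ have the decomposition (2), and let $\bar h$ be its average over any set $R$ of at least $16nd$ 0–1 points. Then $\sum_kM(g_k)\le16d\,\bar h$.

*Proof*

Let $g$ be weak, and let $\pi$ be the average of $g^+$ over $R$. At least $8nd$ points of $R$ have $g\le2\pi$. At most $(n+1)d$ of them are cut off by $g$ or are adjacent to a point that is. The others satisfy the conditions of lemma 1 with $\Delta=2\pi$, so that $M(g)\le8d\pi$.

The average $\bar g$ of $g$ over $R$ is then at least $\pi-M(g)/|R|\ge\pi/2$. Hence $M(g)\le16d\,\bar g$, and we sum over (2). □

## 4. Strong inequalities

In this section and the next we put
$$r=\lceil\sqrt n\,\rceil,\qquad K=1400.$$
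We call a valid inequality $h$ with $a\ge0$ *strong* if $N\ge16Krd$. Given a strong inequality, fix a decomposition (2) and let $w=\sum_kM(g_k)/N$. We will use three properties of $w$:
$$\mathrm E|h|+\sum_k\mathrm Eg_k^+\le w, \tag{3}$$
$$q_ja_j\le w\quad\text{for all } j, \tag{4}$$
$$\text{fewer than } rN/K \text{ points of } \{0,1\}^n \text{ satisfy } h<Krw. \tag{5}$$

Since $h<0$ on $F$, the left side of (3) equals $\sum_k\mathrm Eg_k^-$. This proves (3) and shows that $w>0$. Deleting $j$ maps $q_jN$ points of $F$ injectively to points of $F$ with $|h|\ge a_j$, so (4) follows from (3). Finally, if $16nd$ points satisfied $h<Krw$, lemma 4 would give $Nw<16dKrw\le Nw$. As $16nd\le rN/K$, this proves (5).

We now show that a strong inequality has few variables of intermediate frequency, and that its variables of high frequency have small total weight.

**LEMMA 5**

If $n$ is sufficiently large and $h$ is strong, then fewer than $2r$ variables satisfy $1/(100r)\le q_j<1/8$.

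*Proof*

Otherwise there is a set $J$ of $r$ such variables whose frequencies are either all at most $r^{-1/2}$ or all greater than $r^{-1/2}$. Put $(q,t)=(r^{-1/2},3)$ in the first case and $(q,t)=(1/8,\lfloor\sqrt r\rfloor)$ in the second. By (4), the coefficients of any $t$ variables in $J$ sum to at most $300rw$.

At least half of the points of $F$ have $x(J)\le2qr$. To each of these we can add an ordered sequence of $t$ new elements of $J$ in at least $(r-2qr-t)^t$ ways. Any resulting point arises at most $(2qr+t)^t$ times. So at least
$$\frac N2\left(\frac{r-2qr-t}{2qr+t}\right)^t$$
points satisfy $h<300rw$. The power is asymptotic to $r^{3/2}/8$ in the first case and eventually exceeds $2^{\lfloor\sqrt r\rfloor}$ in the second. Both contradict (5). □

**LEMMA 6**

If $n$ is sufficiently large and $h$ is strong, then $\sum_{j\in Y}a_j\le20rw$, where $Y=\{j\mid q_j\ge1/10\}$.

*Proof*

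Let $g$ be weak with coefficient vector $c$, and let $J=\{j\in Y\mid c_j>0\}$. It suffices to show that
$$\sum_{j\in J}c_j\le20r\,\mathrm Eg^+, \tag{6}$$
since we can then sum over (2) and use (3).

Choose $T\subseteq J$ independently of $x$, taking each element independently with probability $1/r$. For a 0–1 point $z$ let $\beta(z)=|J|-2z(J)$. Summing over all conceivable values of $x$, one coordinate at a time, we obtain
$$\Pr(x\cup T=z)\le\tfrac1N(1+\tfrac1r)^{z(J)}(1-\tfrac1r)^{|J|-z(J)}\le\tfrac1Ne^{-\beta(z)/r}, \tag{7}$$
$$\Pr(x\setminus T=z)\le\tfrac1N(1-\tfrac1r)^{z(J)}(1+\tfrac1r)^{|J|-z(J)}\le\tfrac1Ne^{\beta(z)/r}. \tag{8}$$

The mean and variance of $|T|$ are at most $r$, so $\Pr(|T|>2r)\le1/r$. When $|T|\le2r$, (4) gives $h(x\cup T)<20rw$. By (5) and (7), the event that $|T|\le2r$ and $\beta(x\cup T)\ge r\ln r$ therefore has probability at most $1/K$. Outside these two events,
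$$\beta(x\setminus T)=\beta(x\cup T)+2|T|<r\ln r+4r.$$
It follows from (8) that for any set $B$ of at most $2d$ points,
$$\Pr(x\setminus T\in B)\le\frac1r+\frac1K+\frac{2e^4rd}{N}\le\frac1r+\frac1K+\frac{e^4}{8K}\le\frac1{20}.$$

Fix $j\in J$ and take $B=\{z\mid g(z\setminus\{j\})<0\}$, which has at most $2d$ points. Conditioning on $j\in T$ has the same effect as replacing $T$ by $T\cup\{j\}$. Thus
$$\Pr\big(j\in x\cap T,\ g(x\setminus T)\ge0\big)=\frac1r\Pr(j\in x,\ x\setminus T\notin B)\ge\frac1{20r}.$$
Whenever $g(x\setminus T)\ge0$, we have $g(x)\ge\sum_{j\in x\cap T}c_j$. Taking expectations yields (6). □

## 5. The main result

It remains to deal with variables of low frequency, and here we use integrality. The next lemma replaces $h$ by another valid inequality that cuts off nearly the same points. The new inequality need not be a linear consequence of $h$. But because the vertices of $P$ are 0–1 points, it has a decomposition (2) of its own.

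**LEMMA 7**

Suppose that $L=\{j\mid q_j<1/(100r)\}$ has at least $r$ elements. Then there are a set $I\subseteq L$ of size $r$, a number $u>0$, and an inequality $h'(x)=a'x-b'$ with $a'\ge0$ that cuts off a set $F'\subseteq F$, such that:

(a) $a'_j=u$ for $j\in I$, and $a'_j\ge u$ for $j\in L$;

(b) at least $0.98N$ points of $F'$ are disjoint from $I$;

(c) at least $0.01N$ points of $F'$ are disjoint from $I$ and satisfy $u\,(x(L)+1)\le b'$.

*Proof*

Let $I$ consist of $r$ variables of $L$ with the smallest coefficients, and let $v$ be the largest of these coefficients. Then $v>0$, because a variable with coefficient zero has frequency $1/2$. Raise all the coefficients in $I$ to $v$, obtaining $h_1$. It cuts off only points of $F$, including all those disjoint from $I$, of which there are at least $0.99N$.

Let $s\ge0$ be the integer with $sv<b\le(s+1)v$. Every point cut off by $h_1$ has $x(L)\le s$. If at least $0.01N$ of those disjoint from $I$ have $x(L)\le s-1$, take $h'=h_1$ and $u=v$.

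Otherwise at least $0.98N$ of them have $x(L)=s$. Put $u=b-sv$, so that $0<u\le v$, and take the mixed integer rounding
$$h'(x)=h_1(x)-(v-u)\,(x(L)-s).$$
Then (a) holds and $b'=(s+1)u$. So $h'(x)\ge0$ when $x(L)\ge s+1$. When $x(L)\le s$ we have $h'(x)\ge h_1(x)$, with equality if $x(L)=s$. This gives $F'\subseteq F$, as well as (b) and (c). □

**THEOREM 1**

There is an absolute constant $C$ with the following property. Let $S$ be a feasible set of inequalities in $n$ 0–1 variables, and suppose that the convex hull of its solutions has a description by inequalities of strength at most $d$. Then every valid inequality, and in particular every prime inequality, has strength at most $C\sqrt n\,d$.

*Proof*

Since $N\le nd$, we may assume that $n$ is large. Suppose that a valid inequality $h$ has $N\ge17Krd$. Then $|L|\ge r$, for otherwise lemma 3 with $\theta=1/(100r)$ would give $N<800rd$.

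Take $h'$, $I$ and $u$ from lemma 7. As $F'\subseteq F$, the inequality $h'$ is valid. By (b) its strength $N'$ is at least $16Krd$, so it is strong. Let $q'_j$ be its frequencies, and let $w$ be defined from a decomposition of $h'$.

Adding an element of $I$ to a point counted in (b) produces at least $0.98rN$ distinct points with $h'<u$. By (5), applied to $h'$,
$$u>Krw. \tag{9}$$

We now derive the opposite inequality. Let $F_0$ be the set of points counted in (c). Each $x\in F_0$ satisfies
$$u\le b'-u\,x(L)=|h'(x)|+\sum_{j\in x\cap L}(a'_j-u)+\sum_{j\in x\setminus L}a'_j. \tag{10}$$
We sum each of the three terms on the right over $F_0$. By (3), the first contributes at most $N'w$.

For the second, consider the triples $(x,j,i)$ with $x\in F_0$, $j\in x\cap L$ and $i\in I$. Replacing $j$ by $i$ in $x$ gives a point $z\in F'$ with $|h'(z)|\ge a'_j-u$. Since $i$ is the only element of $z\cap I$, each $z$ arises from at most $n$ triples. Hence
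$$r\sum_{x\in F_0}\sum_{j\in x\cap L}(a'_j-u)\le n\sum_{z\in F'}|h'(z)|\le r^2N'w,$$
and the second term contributes at most $rN'w$.

The third contributes at most $N'\sum_{j\notin L}q'_ja'_j$. By lemma 5, applied to $h$, fewer than $2r$ variables outside $L$ have $q_j<1/8$. By (4), each of them has $q'_ja'_j\le w$. The other variables outside $L$ have $q'_j\ge1/8-0.02>1/10$. By lemma 6, applied to $h'$, their terms $q'_ja'_j\le a'_j/2$ sum to at most $10rw$. So the third term contributes at most $12rN'w$.

Since $|F_0|\ge N'/100$, summing (10) gives $u\le100(1+13r)w\le1400rw$. This contradicts (9). □

## 6. Extended set covering inequalities

We now show that theorem 1 is sharp, even for the extended set covering inequalities of [2], which have 0–1 coefficients and a positive integer right-hand side. Let $I=\{1,\dots,m\}$, and let $S$ be the system
$$\sum_{i\ne j}x_i\ge k,\qquad j\in I. \tag{11}$$
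Its solutions are the points with $|x|\ge k+1$, together with the points with $|x|=k$ that are disjoint from $I$. These are exactly the 0–1 solutions of the sum
$$m|x|-x(I)\ge mk \tag{12}$$
of the inequalities (11). Thus (12) is, up to equivalence, the only prime inequality of $S$. With $n=3$, $m=2$ and $k=1$ we recover (1), apart from the numbering of the variables.

**THEOREM 2**

Let $m\ge3$, $k=2m$ and $n\ge16m^2$. Then the convex hull $P$ of the solutions of (11) is full-dimensional, and the strength of (12) is at least $5m/16$ times that of any facet. In particular, for every $n\ge144$ the ratio can be at least $\frac5{16}\lfloor\sqrt n/4\rfloor$.

*Proof*

$P$ is full-dimensional because it contains the all-ones point and its neighbors. Let $R$ be the complement of $I$, and write $\sigma=|x|-k$. The inequalities
$$x(R\setminus A)\ge(k-|A|)(1-\sigma),\qquad A\subseteq R,\ |A|<k, \tag{13}$$
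hold at both kinds of solution. We claim that (11) and (13) form a description of $P$.

Let $x\in[0,1]^n$ satisfy them. By (11), $\sigma\ge x_j\ge0$ for $j\in I$. If $\sigma\ge1$, then $x$ is a convex combination of 0–1 points with at least $k+1$ ones. So suppose $\sigma<1$. We seek a vector $z$ that vanishes on $I$ and satisfies
$$(x_i-\sigma)^+\le z_i\le\min(x_i,1-\sigma)\quad(i\in R),\qquad |z|=k(1-\sigma).$$
Each of these intervals is nonempty. The upper limits sum to at least $k(1-\sigma)$, by (13) with $A=\{i\in R\mid x_i>1-\sigma\}$, or trivially if this set has $k$ or more elements. Suppose that $l$ of the lower limits are positive. Their sum is at most $l(1-\sigma)$, and also at most $|x|-l\sigma$. The first bound for $l\le k$ and the second for $l>k$ show that it is at most $k(1-\sigma)$. So $z$ exists.

Now $z$ is $1-\sigma$ times a convex combination of $k$-subsets of $R$. The vector $x-z$ has coordinates in $[0,\sigma]$ that sum to $(k+1)\sigma$, and so it is $\sigma$ times a convex combination of $(k+1)$-sets. Hence $x\in P$, as claimed.

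The inequalities (13) with $|A|<m$ are redundant, since (11) and the bounds give
$$x(R\setminus A)\ge k+\sigma-|A|-m\sigma\ge(k-|A|)(1-\sigma).$$
Every facet is therefore a bound, a member of (11), or a member of (13) with $m\le|A|<2m$.

Let $B=\binom nk$. Comparison with a geometric series of ratio $k/(n-k)$ shows that at most $kB/(n-2k)\le2kB/n$ points have $|x|<k$. Among the points with $|x|=k$, a member of (11) cuts off $kB/n$. A remaining member of (13) cuts off only those with $x(I\cup A)>|A|\ge m$. Since $|I\cup A|<3m$ and $8k/n\le1/m$, their number is at most
$$2^{3m}(k/n)^mB\le(8k/n)\,m^{1-m}B\le kB/n.$$
So every facet has strength at most $3kB/n$.

On the other hand, (12) cuts off every $k$-set that meets $I$. The number of these is at least
$$\left(\frac{mk}n-\binom m2\frac{k^2}{n^2}\right)B\ge\frac{15}{16}\cdot\frac{mkB}n.\qquad\square$$

## 7. Inequalities with small coefficients

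The largest coefficient in (12) is $m$, which has the same order as the ratio in theorem 2. The next result shows that coefficients of this size are necessary. Theorem 2 shows in turn that its dependence on $W$ is best possible.

**THEOREM 3**

Under the hypotheses of theorem 1, a valid inequality $ax\ge b$ with $a$ and $b$ integral and all $|a_j|\le W$ has strength at most $\max(360,8W)\,d$.

*Proof*

Suppose $\varepsilon\le1/360$, and number the variables so that $a_1\ge\dots\ge a_n\ge0$. We first note that if $|A|\le|B|$, and $a_i\ge a_j$ for all $i\in A$ and $j\in B$, then
$$\Pr(x\text{ meets }A)\le\Pr(x\text{ meets }B). \tag{14}$$
Indeed, moving elements along a fixed injection of $A\setminus B$ into $B\setminus A$ maps the points of $F$ that avoid $B$ injectively to points of $F$ that avoid $A$.

Let $t$ be the largest index for which $x$ meets $I=\{1,\dots,t\}$ with probability at most $1/4$. If $t=0$, all frequencies exceed $1/4$ by (14), and lemma 3 gives $N<32d$. So $t\ge1$.

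Let $g$ be weak with coefficient vector $c$. Let $p=\mathrm Eg^+$, and let $\ell(g)$ be the average of $c_i$ over $I$. By lemma 2 the numbers $c_i+4p$ are nonnegative, and their average over $I$ is $\lambda=\ell(g)+4p$. So at least $\lceil t/2\rceil$ indices $i\in I$ have $c_i\le2\lambda$. Put
$$\Delta=2\lambda+40p,\qquad H=\{j>t\mid c_j>\Delta\}.$$
We claim that $x$ meets $H$ with probability at most $1/4$.

Suppose not. Then some $H'\subseteq H$ of size at most $\lceil t/2\rceil$ is met with probability at least $1/12$. If $H$ is that small, take $H'=H$. Otherwise any subset of size $\lceil t/2\rceil$ will do by (14), since $\{1,\dots,t+1\}$ is met with probability above $1/4$ and is a union of three sets of at most that size.

Pair the elements $j\in H'$ with distinct elements $i\in I$ having $c_i\le2\lambda$, and order the pairs. Say that $x$ *splits* a pair if it contains exactly one member. Let $F_0$ consist of the points of $F$ that split some pair and contain the $H'$-member of the first pair they split.

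A point of $F\setminus F_0$ that meets $H'$ can be sent into $F_0$ in one of two ways. If it splits a pair, exchange the members of the first such pair. If it splits none, delete the $I$-member of the first pair it contains. Both maps are injective, so $\Pr(F_0)\ge1/36$. On $F_0$, exchanging the members of the first split pair is injective and lowers $g$ by at least some $\delta>40p$. Lemma 2 now gives $p\ge(1/36-\varepsilon)\delta\ge\delta/40>p$. This contradiction proves the claim.

The points of $F$ that avoid $I\cup H$ and satisfy $0\le g\le4p$ thus have probability at least $1/4-\varepsilon\ge2\varepsilon$. By lemma 2 and the definition of $H$, they satisfy the conditions of lemma 1 with $\Delta=2\ell(g)+48p$. Therefore
$$\mathrm Eg\ge p-4\varepsilon\,(2\ell(g)+48p)\ge-8\varepsilon\,\ell(g).$$
Summing over (2) gives $\mathrm Eh\ge-8\varepsilon\,\ell(h)\ge-8\varepsilon W$. Since $h\le-1$ on $F$, we conclude that $N\le8Wd$. □

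All the special classes in [2] have coefficients in $\{0,\pm1,\pm2\}$. A valid inequality from any of them therefore has strength at most $360d$, whatever the number of variables.

## 8. Inequalities that cut off a given fraction of the cube

The inequality (12) cuts off a tiny fraction of the cube. For larger fractions there is another bound that does not depend on $n$.

**THEOREM 4**

Under the hypotheses of theorem 1, a valid inequality of strength $N=\mu2^n>0$ satisfies $N<192\,d\log_2(2/\mu)$.

*Proof*

The entropy $\log_2N$ of $x$ is at most the sum of the entropies of its coordinates. A coordinate of frequency below $1/4$ has entropy below $5/6$, so there are at most $6\log_2(1/\mu)$ such coordinates. Now apply lemma 3 with $1/\theta=24\log_2(2/\mu)$. □

To show that the logarithm is needed, we return to the inequalities $\sum_{i\ne j}x_i\ge1$ of section 2. We turn them into facets by giving each a large block of additional variables.

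**THEOREM 5**

For every $k\ge2$ there is a system with a full-dimensional hull for which every facet cuts off a fraction at most $3\cdot2^{-k}$ of the cube, while some prime inequality cuts off a fraction $\mu\ge k2^{-k}$. The ratio of strengths is thus at least $k/3\ge\frac13\log_2(2/\mu)$.

*Proof*

Let $m=1024k^5$ and $\tau=32k^3$, so that $\tau^2=km$. Take variables $x\in\{0,1\}^k$ and $y^1,\dots,y^k\in\{0,1\}^m$, with the system
$$|y^j|\ge t_j(x):=\frac m2-\tau+2k\tau\Big(1-\sum_{i\ne j}x_i\Big),\qquad j=1,\dots,k. \tag{15}$$
Each $t_j(x)$ is an integer between $7m/16$ and $9m/16$. The all-ones point and its neighbors are solutions, so the hull is full-dimensional.

We use Hoeffding's bound: the fraction of $\{0,1\}^l$ on which the number of ones is at least $l/2+s$ is at most $e^{-2s^2/l}$ for $s\ge0$, and likewise for the lower tail. It shows that a member of (15) cuts off a fraction at most $2\cdot2^{-k}+e^{-2k}\le3\cdot2^{-k}$.

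When $|x|\le1$, the sum of (15) requires $\sum_j|y^j|\ge km/2+k\tau$. So the sum cuts off a fraction at least $(k+1)(1-e^{-2k^2})2^{-k}\ge k2^{-k}$. The same is true of a prime inequality that dominates it.

It remains to consider a facet $f=f_0(x)+\sum_jc^jy^j\ge0$ that is neither a bound nor defined by a member of (15). We have $c^j\ge0$, since a variable of $y^j$ with a negative coefficient would equal 1 in every solution on the facet. Let $\varphi_j(t)$ be the sum of the $t$ smallest entries of $c^j$. Validity of $f$ is equivalent to
$$f_0(x)+\sum_j\varphi_j(t_j(x))\ge0\quad\text{for all }x\in\{0,1\}^k. \tag{16}$$
At a solution on the facet, each $y^j$ minimizes $c^jy^j$ subject to $|y^j|\ge t_j(x)$.

Fix $j$ and list the entries of $c^j$ as $c_1\le\dots\le c_m$. By the criterion (16), the inequality $f-c_1(|y^j|-t_j(x))\ge0$ is also valid. If $c_1>0$, the $j$th member of (15) would therefore be tight on the whole facet. So $c_1=0$.

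If $c_{7m/16}>c_1$, the variable with coefficient $c_1$ would equal 1 throughout the facet. If $c_m>c_{9m/16}$, the variable with coefficient $c_m$ would equal 0 throughout. Both are excluded. Hence at least $7m/16$ entries are zero, at least $7m/16$ entries equal $c_m$, and $\varphi_j(t_j(x))\le c_mm/8$.

By (16), a point cut off by $f$ has $c^jy^j<\varphi_j(t_j(x))$ for some $j$. It then has fewer than $m/8$ ones among $7m/16$ fixed coordinates of $y^j$. By Hoeffding's bound, such points make up a fraction at most $ke^{-m/25}\le2^{-k}$ of the cube. □
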